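# Depth-free stability and minimax rates for recovering causal diffusion mechanisms from steady-state observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion drift that is structured according to a known directed acyclic graph is determined by the diffusivity and the stationary density $p$. Schwank and Drton proved this and gave an estimator whose risk bound, from $n$ steady-state observations, is roughly $n^{-1/(6\cdot3^{d_i})}$ at a node of depth $d_i$. We show that depth does not affect the polynomial order of the problem. Consider drifts of any Hölder smoothness $s>0$, stationary densities with stretched exponential tails, and any acyclic graph with maximal in-degree $k\ge1$. For constant isotropic diffusivity, the minimax exponent is $s/(2s+k+4)$ under $L^1(p)$ loss and $\min\{s/(2s+k+4),1/4\}$ under $L^2(p)$ loss. A sequence of ridge regressions attains both exponents, also for smooth elliptic state-dependent diffusivity. The limit $1/4$ is caused by metastability and persists for infinitely smooth drifts. We also strengthen identifiability to a Hölder stability inequality with optimal exponents that do not depend on the graph.

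**Keywords:** Stationary diffusion process; causal dynamical system; Fokker–Planck inverse problem; conditional stability; minimax rate.

## 1. Introduction

Suppose that $n$ independent individuals are each measured once, giving data $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$. Before the measurement, every individual has evolved according to

$$
\mathrm d\mathbf x(t)=\mathbf b(\mathbf x(t))\,\mathrm dt+\boldsymbol\Sigma(\mathbf x(t))\,\mathrm d\mathbf w(t)
$$

and has reached equilibrium. The data are then a sample from a stationary density $p$. We know the diffusivity $\mathbf D=\boldsymbol\Sigma\boldsymbol\Sigma^T$ and a directed acyclic graph (DAG) that lists the arguments of each drift component $b_i$. The task is to learn $\mathbf b$.

Schwank and Drton (2026a) prove two main results for this model. First, $p$ identifies any $p$-integrable drift. Second, a recursive kernel estimator is consistent in $L^2(p)$. Under a kernel approximation condition, their risk bound has an exponent arbitrarily close to $1/(6\cdot3^{d_i})$, where $d_i$ is the length of the longest path into node $i$. They ask how to improve this rate and note that no lower bound is known. They also report that in experiments the number of parents seems to matter more than depth.

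We sharpen both results for smooth models with light tails. Our first contribution is a stability inequality (Theorem 3.5). If two stationary densities are within $L^2$ distance $\delta$, then, up to logarithms, their drifts are within $\delta^{s/(s+2)}$ in $L^1(p)$ and within $\delta^{(s/(s+2))\wedge(1/2)}$ in $L^2(p)$. Neither exponent can be increased.

Our second contribution is the minimax exponent (Theorems 4.3 and 4.4). If $k$ is the maximal in-degree, an explicit estimator achieves

$$
n^{-\frac{s}{2s+k+4}}\quad\text{in }L^1(p),\qquad n^{-\left(\frac{s}{2s+k+4}\wedge\frac14\right)}\quad\text{in }L^2(p)
$$

at every node, up to logarithms. For every DAG with an edge, lower bounds match these exponents. When $s\ge2+k/2$, each non-root component is even estimated with the optimal exponent for its own in-degree, and knowing all other components would not improve that exponent.

For comparison, consider the last node of the seven-node graph in the simulations of Schwank and Drton (2026a). Their exponent is $1/162$. Ours is $1/4$ once $s\ge7/2$. The two sets of hypotheses overlap but are not nested, as discussed in Section 5.

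**Notation.** We write $\mathbf x_S$ for the subvector indexed by $S\subset[d]:=\{1,\dots,d\}$, and $\mathbb Z^S$ for the vectors in $\mathbb Z^d$ that vanish outside $S$. The symbols $\wedge$ and $\vee$ denote minimum and maximum, $B(\mathbf x,r)$ is a Euclidean ball, and $\langle\cdot,\cdot\rangle_F$ is the Frobenius product. The Hölder norm $\|\cdot\|_{C^a}$ controls all derivatives up to order $\lceil a\rceil-1$, together with the Hölder seminorm of order $a+1-\lceil a\rceil$ of the highest ones.

## 2. Related literature

The closest work is Schwank and Drton (2026a). From it we take the model, the idea of testing the Fokker–Planck equation with functions of one node and its parents, and the recursion along a topological order. Their Section 4.5 and Appendix B.3 argue heuristically that their error propagation bound is too conservative. Lemma 3.3 below gives a norm in which errors propagate with only logarithmic loss.

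Other identifiability results are qualitative. Dettling et al. (2023) treat linear drifts on graphs without 2-cycles. Schwank and Drton (2026b) treat nonlinear drifts on such graphs under a concavity condition on $p$. We are not aware of earlier Hölder stability estimates or minimax lower bounds for the nonparametric acyclic model.

Our estimator combines familiar devices. Moment conditions derived from the generator go back at least to Hansen and Scheinkman (1995), and Lorch et al. (2024) and Bleile et al. (2026) use kernelized versions for stationary diffusions. Each step of our method is a penalized sieve minimum distance estimator (Chen and Pouzo, 2012), with a penalty in a Hilbert scale (Natterer, 1984). Sample splitting and product-form approximation errors are standard in semiparametric estimation; see Newey and Robins (2018). What is specific to our problem is the anisotropic weighting of the moments and the propagation lemma.

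Minimax rates are known for several neighboring problems. For a score function in $m$ variables with Hölder smoothness $s\le1$, Wibisono et al. (2024) obtain the exponent $s/(2s+m+2)$. A drift component has $m=k+1$ arguments, so our lower bound makes it harder than such a score by one dimension. Belomestny and Morozova (2026) study a density-dependent McKean–Vlasov drift. Yi et al. (2026) study gradient velocity fields observed through time-varying marginals. These problems involve no recursion over a graph.

## 3. Model stability

### 3.1 Diffusion processes with smooth structured drifts

Fix a DAG $\mathcal D$ with topological order $1,\dots,d$. Let $\mathrm{pa}(i)$ be the set of proper parents of $i$, and put

$$
\mathrm{Pa}(i):=\mathrm{pa}(i)\cup\{i\},\qquad k_i:=|\mathrm{pa}(i)|,\qquad k:=\max_i k_i .
$$

We assume $k\ge1$. A drift is *$\mathcal D$-structured* if each $b_i$ is a function of $\mathbf x_{\mathrm{Pa}(i)}$. The stationary Fokker–Planck equation has the weak form

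$$
\int\Big(\mathbf b^T\nabla\varphi+\tfrac12\langle\mathbf D,\nabla^2\varphi\rangle_F\Big)\,\mathrm dp=0\qquad\text{for all }\varphi\in C_0^\infty(\mathbb R^d).\tag{1}
$$

**Definition 3.1.** Let $s>0$, $\theta\in(0,1)$ and $M\ge1$. The class $\mathcal M$ consists of the triples $(\mathbf b,\mathbf D,p)$ satisfying (1), with $\mathbf b$ a $\mathcal D$-structured drift, $\mathbf D$ measurable and $p$ a positive probability density, such that for all $\mathbf x$:

- **(A1)** $\|\mathbf b\|_{C^s(B(\mathbf x,1))}+\|\mathbf D(\mathbf x)\|_F\le M(1+\|\mathbf x\|)^M$;
- **(A2)** $\|\nabla\log p\|_{C^s(B(\mathbf x,1))}\le M(1+\|\mathbf x\|)^M$;
- **(A3)** $\int\exp(\|\mathbf y\|^\theta)\,\mathrm dp(\mathbf y)\le M$.

The class allows unbounded drifts and multimodal densities. It imposes no Poincaré inequality. For smooth elliptic diffusivities, in particular for constant nondegenerate ones, (A2) is automatic.

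**Lemma 3.2.** *Let $s\notin\mathbb N$, and let $\mathbf D$ be uniformly positive definite with entries in $C^{s+1}(\mathbb R^d)$. If (A1) holds, every probability density solving (1) has a positive version satisfying (A2), with $M$ replaced by a constant depending only on $d,s,M,\mathbf D$.*

Under (A1) and (A3), $\mathbf b$ and $\mathbf D$ have moments of all orders. Cutting off and applying dominated convergence extends (1) to smooth $\varphi$ that are bounded together with their first two derivatives.

### 3.2 The two-dimensional case

The graph $1\to2$ with $\mathbf D=2\mathbf I$ motivates the general argument. Let $p_1$ be the first marginal and $q:=p/p_1$. The equations for the two nodes are

$$
\partial_1(b_1p_1)=p_1'',\qquad \partial_2(b_2p)=\Delta p-\partial_1(b_1p).
$$

The second equation differentiates $b_1$. If we only record the size of the error in $b_1$, we therefore lose a derivative in every generation. However,

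$$
\partial_1(b_1p)=q\,\partial_1(b_1p_1)+(\partial_1q)\,b_1p_1 .
$$

The derivative that the child needs is the quantity that the parent's own equation controls. We will therefore track the error in $\partial_i(b_ip)$ through the graph and pass to the error in $b_i$ only at the end.

### 3.3 General DAGs

Let $N\ge3$ be an integer and put

$$
R:=(\log N)^{2/\theta},\qquad Q:=[-\pi R,\pi R]^d,\qquad N_i:=2^{d+1-i}N .
$$

Throughout, **$A\lesssim B$ means $A\le C(\log N)^CB$**, with $C$ depending only on $d,s,\theta,M$. In particular, $R\lesssim1$.

"Periodic" means $2\pi R$-periodic in each coordinate. We expand periodic functions as $f=\sum_{\xi\in\mathbb Z^d}f_\xi e_\xi$, where $e_\xi(\mathbf x)=\exp(\mathrm i\,\xi^T\mathbf x/R)$. Let $\mathcal T_J(S)$ be the complex span of the $e_\xi$ with $\xi\in\mathbb Z^S$ and $\|\xi\|_\infty\le J$. Write $\mathcal T_J:=\mathcal T_J([d])$, and let $\Pi_J$ be the Fourier projection onto $\mathcal T_J$.

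For a weight $m:\mathbb Z^d\to(0,\infty)$, set $\|f\|_m^2:=\sum_\xi m(\xi)^2|f_\xi|^2$. With $\langle\xi\rangle:=1+\|\xi\|_\infty$, the weight $\langle\xi\rangle^a$ defines $\|f\|_{H^a}$. We abbreviate $\|f\|_0:=\|f\|_{H^0}$.

Let $m_l(\xi)$ be the $l$-th largest of the numbers $1+|\xi_1|,\dots,1+|\xi_d|$. Order statistics are 1-Lipschitz in the maximum norm, so $m_l(\xi+\zeta)\le m_l(\xi)\langle\zeta\rangle$. Call a weight $v\ge1$ *admissible* if $v(0)=1$ and $v(\xi+\zeta)\le v(\xi)\langle\zeta\rangle^s$. For such a weight, define

$$
W:=v\,m_{k+1},\qquad v_i(\xi):=\frac{W(\xi)}{1+|\xi_i|}.
$$

A vector in $\mathbb Z^{\mathrm{Pa}(i)}$ has at most $k$ nonzero entries besides $\xi_i$, so it satisfies $m_{k+1}(\xi)\le1+|\xi_i|$. Hence

$$
W(\xi+\zeta)\le W(\xi)\langle\zeta\rangle^{s+1}\ \text{ on }\mathbb Z^d,\qquad v_i(\xi)\le v(\xi)\le\langle\xi\rangle^s\ \text{ on }\mathbb Z^{\mathrm{Pa}(i)}.\tag{2}
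$$

We measure an error $f$ in the $i$-th drift component by two seminorms:

$$
\begin{aligned}
\mathrm{loc}_i(f)&:=\sup\Big\{\Big|\int f\,\partial_i\varphi\,\mathrm dp\Big|:\varphi\in\mathcal T_{N_i}(\mathrm{Pa}(i)),\ \|\varphi\|_W\le1\Big\},\\
\mathrm{glob}_i(f)&:=\sup\Big\{\Big|\int f\,\partial_i\varphi\,\mathrm dp\Big|:\varphi\in\mathcal T_{N_i/2},\ \|\varphi\|_W\le1\Big\}.
\end{aligned}
$$

The equation of node $i$ controls the first. The second admits test functions of all variables, and so controls the effect of $f$ on the children of $i$.

**Lemma 3.3 (Propagation).** *Let $(\mathbf b,\mathbf D,p)\in\mathcal M$ and let $v$ be admissible. For real $f\in\mathcal T_{2N_i}(\mathrm{Pa}(i))$, put $E:=\mathrm{loc}_i(f)+N^{-2s}\|f\|_{H^s}$. Then:*

*(a) $\mathrm{glob}_i(f)\lesssim E$.*

*(b) $\|f\|_{L^2(p)}^2\lesssim E\,\|f\|_{H^s}$.*

*(c) If $0\le\tau\le s$ and $v_i(\xi)\le\langle\xi\rangle^\tau$ on $\mathbb Z^{\mathrm{Pa}(i)}$, then $\|f\|_{L^1(p)}\lesssim J^\tau E+J^{-s}\|f\|_{H^s}$ for all integers $1\le J\le N$.*

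To apply this lemma, we approximate drifts by trigonometric polynomials.

**Lemma 3.4.** *Let $(\mathbf b,\mathbf D,p)\in\mathcal M$, and let $\tilde{\mathbf b}$ be any $\mathcal D$-structured field obeying the drift bound in (A1). There are real $\beta_j\in\mathcal T_{2N_j}(\mathrm{Pa}(j))$ such that $\|\beta_j\|_{H^s}\lesssim1$, $\|\tilde b_j-\beta_j\|_{L^2(p)}\lesssim N^{-s}$, and*

$$
\Big|\int(\tilde b_j-\beta_j)\,\partial_j\varphi\,\mathrm dp\Big|\lesssim N^{-2s}\|\varphi\|_0\qquad\text{for all }\varphi\in\mathcal T_{N_j}.
$$

Induction along the topological order now gives the first main result.

**Theorem 3.5 (Stability).** *Let $(\mathbf b,\mathbf D,p)$ and $(\mathbf b',\mathbf D',p')$ belong to $\mathcal M$, and suppose*

$$
\|p-p'\|_{L^2(\mathbb R^d)}+\|\mathbf D-\mathbf D'\|_{L^2(p)}\le\delta,\qquad\delta\in(0,1].
$$

*There is $C=C(d,s,\theta,M)$ such that, for every node $i$,*

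$$
\|b_i-b_i'\|_{L^1(p)}\le C\log^C(e/\delta)\,\delta^{\frac s{s+2}},\qquad
\|b_i-b_i'\|_{L^2(p)}\le C\log^C(e/\delta)\,\delta^{\frac s{s+2}\wedge\frac12}.
$$

Letting $\delta\to0$ recovers identifiability within $\mathcal M$. The theorem also bounds the effect of a misspecified diffusivity.

## 4. Estimation

### 4.1 Idea and setup

Let $(\mathbf b,\mathbf D,p)\in\mathcal M$ with $\mathbf D$ known, and let $\mathbf x_1,\dots,\mathbf x_n$ be independent draws from $p$, with $n\ge d\vee3$. We fit empirical versions of (1) in the norm dual to $\|\cdot\|_W$, which is the norm in which errors propagate well.

Put $t:=2+k/2$ and $h(\xi):=\langle\xi\rangle^2\big(m_1(\xi)\cdots m_k(\xi)\big)^{1/2}$. We choose the tuning parameters as follows.

| Regime | $N$ | $v(\xi)$ | $\varepsilon$ |
|---|---|---|---|
| $s<t$ | $\lceil n^{1/(2s+2t)}\rceil\vee3$ | $\langle\xi\rangle^s$ | $n^{-s/(s+t)}$ |
| $s\ge t$ | $\lceil n^{1/(2s+4)}\rceil\vee3$ | $h(\xi)$ | $n^{-1/2}$ |

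Since $h(0)=1$ and $h(\xi+\zeta)\le h(\xi)\langle\zeta\rangle^t$, both weights are admissible. In both regimes $N^{-2s}\le\varepsilon$, and $h(\xi)\lesssim\sqrt n\,\varepsilon\,v(\xi)$ for $\|\xi\|_\infty\le N_1$. Moreover, $m_1\cdots m_{k+1}=\prod_{l\in\mathrm{Pa}(i)}(1+|\xi_l|)$ on $\mathbb Z^{\mathrm{Pa}(i)}$. With $\Xi_i:=\{\xi\in\mathbb Z^{\mathrm{Pa}(i)}:\|\xi\|_\infty\le N_i\}$, this gives

$$
\sum_{\xi\in\Xi_i}\frac{\langle\xi\rangle^4}{W(\xi)^2}\lesssim n\varepsilon^2\sum_{\xi\in\Xi_i}\prod_{l\in\mathrm{Pa}(i)}\frac1{1+|\xi_l|}\lesssim n\varepsilon^2.\tag{3}
$$

The empirical moment at frequency $\xi$ has variance $\lesssim\langle\xi\rangle^4/n$, so (3) says that the total noise level is $\varepsilon$.

### 4.2 Estimator derivation

Split the sample into $d$ disjoint folds of size $\lfloor n/d\rfloor$, and let $P_i$ denote the average over fold $i$.

**Definition 4.1.** For $i=1,\dots,d$ in turn, set

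$$
Z_i(\beta,\varphi):=P_i\Big[\beta\,\partial_i\varphi+\sum_{j\in\mathrm{pa}(i)}\hat b_j\,\partial_j\varphi+\tfrac12\langle\mathbf D,\nabla^2\varphi\rangle_F\Big].
$$

Let $\hat b_i$ be the minimizer over real $\beta\in\mathcal T_{2N_i}(\mathrm{Pa}(i))$ of

$$
\sum_{\xi\in\Xi_i}\frac{|Z_i(\beta,e_\xi)|^2}{W(\xi)^2}+\varepsilon^2\|\beta\|_{H^s}^2 .\tag{4}
$$

The criterion is a strictly convex quadratic function of $O(n)$ unknowns. Each $\hat b_i$ is thus the solution of one linear system.

### 4.3 Theoretical analysis

The operator acting on $\beta$ in (4) is itself estimated. Its error is

$$
G_i:=\sup\Big|P_i[\beta\,\partial_i\varphi]-\int\beta\,\partial_i\varphi\,\mathrm dp\Big|,
$$

where the supremum is over $\beta\in\mathcal T_{2N_i}(\mathrm{Pa}(i))$ with $\|\beta\|_{H^s}\le1$ and $\varphi\in\mathcal T_{N_i}(\mathrm{Pa}(i))$ with $\|\varphi\|_W\le1$.

**Lemma 4.2.** *For every fixed $a>0$, we have $G_i\lesssim\varepsilon$ with probability at least $1-N^{-a}$. The implied constant may depend on $a$.*

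Together with (3) and Lemma 3.3, this yields the second main result.

**Theorem 4.3 (Upper bounds).** *There is $C=C(d,s,\theta,M)$ such that, uniformly over $\mathcal M$ and for every node $i$,*

$$
\mathrm E\|\hat b_i-b_i\|_{L^1(p)}\le C(\log n)^C\,n^{-\frac s{2s+k+4}},\qquad
\mathrm E\|\hat b_i-b_i\|_{L^2(p)}\le C(\log n)^C\,n^{-\left(\frac s{2s+k+4}\wedge\frac14\right)}.
$$

*If $s\ge2+k/2$, the first bound holds with $k_i$ in place of $k$.*

### 4.4 Lower bounds

Let $\mathcal M_0$ be the subclass of $\mathcal M$ with $\mathbf D=2\mathbf I$.

**Theorem 4.4 (Lower bounds).** *Let $M$ be sufficiently large, depending on $d,s,\theta$, and let $i$ be a node with $k_i\ge1$. There is $c>0$ such that, for all large $n$,*

$$
\inf_{\tilde b_i}\sup_{\mathcal M_0}\mathrm E\|\tilde b_i-b_i\|_{L^1(p)}\ge c\,n^{-\frac s{2s+k_i+4}},\tag{5}
$$

$$
\inf_{\tilde b_i}\sup_{\mathcal M_0}\mathrm E\|\tilde b_i-b_i\|_{L^2(p)}\ge c\,n^{-1/4}\exp\!\big(-\tfrac14(\log n)^\theta\big).\tag{6}
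$$

*The infima are over all estimators. Both bounds remain true if the drift is bounded and all components other than $b_i$ are known. Furthermore, neither exponent of $\delta$ in Theorem 3.5 can be increased.*

The two bounds have different causes. In (5), the drift oscillates in the parent variables but not in $x_i$. Diffusion damps such oscillations by two orders before they appear in $p$.

In (6), the density has two wells, separated by a barrier where it is of a small order $\gamma$. Changing the drift by a constant amount on the barrier costs $\gamma^{1/2}$ in $L^2(p)$, but changes the density only by $O(\gamma)$. This change is undetectable for $\gamma$ close to $n^{-1/2}$. The drifts in this construction have uniformly bounded derivatives of each order.

Since the $L^2(p)$ norm dominates the $L^1(p)$ norm, Theorems 4.3 and 4.4 determine the minimax exponents.

**Corollary 4.5.** *For $M$ as in Theorem 4.4, let $\mathcal R_{n,r}:=\inf_{\tilde{\mathbf b}}\sup_{\mathcal M_0}\max_i\mathrm E\|\tilde b_i-b_i\|_{L^r(p)}$. For every DAG with $k\ge1$ and every $s>0$,*

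$$
\lim_{n\to\infty}\frac{-\log\mathcal R_{n,1}}{\log n}=\frac s{2s+k+4},\qquad
\lim_{n\to\infty}\frac{-\log\mathcal R_{n,2}}{\log n}=\frac s{2s+k+4}\wedge\frac14 .
$$

## 5. Discussion and limitations

The graph enters the minimax exponents only through its maximal in-degree. Depth can still affect the constants and the powers of the logarithm, which we have not optimized. For $s>2+k/2$, the upper and lower bounds in $L^2(p)$ also differ by the subpolynomial factor in (6). The lower bounds are proved for $\mathbf D=2\mathbf I$, and the estimator requires knowledge of $s$ and $\theta$.

Our hypotheses differ from those of Schwank and Drton (2026a). Their identifiability theorem needs only integrability and $p>0$. Their risk bound assumes bounded coefficients and approximability in a kernel space, but neither a tail condition nor smoothness of $p$. We allow polynomially growing coefficients and any Hölder exponent, but assume (A2) and (A3). Whether depth affects the exponent for heavy tails, or for rough or degenerate diffusivities that violate (A2), remains open. We also do not know whether their kernel estimator attains our rates.

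## Appendix A. Proofs for the stability section

For periodic $f$, let $\mathrm{av}(f)$ be its average over $Q$. Let $\mathrm{av}_Sf$ be its average over the variables outside $S$. The operator $\mathrm{av}_S$ keeps exactly the Fourier coefficients in $\mathbb Z^S$, so it contracts every norm $\|\cdot\|_m$.

We use Jackson's theorem (Timan, 1963, Ch. 5) in the following form. For periodic $g\in C^a$ and an integer $J\ge0$, there is $g^{[J]}\in\mathcal T_J$ with

$$
\|g-g^{[J]}\|_\infty\le C(a,d)\,R^a(1+J)^{-a}\|g\|_{C^a}.\tag{7}
$$

Put $\eta:=e^{-R^\theta}=N^{-\log N}$. Every positive power of $\eta$ decays faster than any power of $N$. By (A3) and the Markov and Cauchy–Schwarz inequalities,

$$
\int_{\|\mathbf x\|\ge R}\mathrm dp\le M\eta,\qquad\int_{\|\mathbf x\|\ge R}(1+\|\mathbf x\|)^{2M}\,\mathrm dp\lesssim\eta^{1/2}.\tag{8}
$$

Let $\varrho$ be the periodic substitute for $p$ from Lemma C.1. A trigonometric polynomial of degree $O(N)$ satisfies $\|f\|_\infty\lesssim N^{d/2}\|f\|_0$. For two such polynomials and any fixed $a>0$, Lemma C.1 therefore gives

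$$
\Big|\int fg\,\mathrm dp-\mathrm{av}(fg\varrho)\Big|\lesssim N^{-a}\|f\|_0\|g\|_0,\qquad\|f\|_{L^2(p)}\lesssim\|f\|_0 .\tag{9}
$$

The first inequality also holds with $|f|$ in place of $f$.

**Proof of Lemma 3.2.** If the diffusivity is Lipschitz and uniformly elliptic and the drift is locally bounded, a density solving (1) belongs to $W^{1,q}_{\mathrm{loc}}$ for all $q<\infty$ (Bogachev et al., 2015, Sect. 1.6). Thus $p$ is a continuous weak solution of

$$
\nabla\cdot\big(\tfrac12\mathbf D\nabla p+\mathbf c\,p\big)=0,\qquad c_j:=\tfrac12\sum_l\partial_lD_{jl}-b_j .
$$

Fix $\mathbf x$ and put $r:=(1+\|\mathbf x\|)^{-M}$. The function $\tilde p(\mathbf z):=p(\mathbf x+r\mathbf z)$ solves the same type of equation on the unit ball, with coefficients $\mathbf D(\mathbf x+r\mathbf z)$ and $r\mathbf c(\mathbf x+r\mathbf z)$. These are bounded in $C^{s+1}$ and $C^s$, respectively, uniformly in $\mathbf x$.

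Harnack's inequality and the interior Schauder estimates (Gilbarg and Trudinger, 2001, Thm. 8.20, Sect. 8.11 and Ch. 6) give

$$
\sup_{B(0,1/2)}\tilde p\le C\inf_{B(0,1/2)}\tilde p,\qquad\|\tilde p\|_{C^{s+1}(B(0,1/4))}\le C\sup_{B(0,1/2)}\tilde p .
$$

The zero set of $p$ is therefore both open and closed, and hence empty. It follows that $\|\nabla\log p\|_{C^s(B(\mathbf x,r/4))}\le Cr^{-s-1}$. Hölder quotients of points at distance at least $r/4$ are bounded by $C/r$ times supremum norms. This yields a polynomial bound on unit balls. ∎

**Proof of Lemma 3.3.** By (9), we may replace $\int\cdot\,\mathrm dp$ with $\mathrm{av}(\cdot\,\varrho)$ in both seminorms and in all three claims. The term $N^{-2s}\|f\|_{H^s}$ in $E$ absorbs the resulting errors. Write

$$
A:=\mathrm{Pa}(i),\quad\Pi:=\Pi_{N_i},\quad\varrho_A:=\mathrm{av}_A\varrho,\quad q:=\varrho/\varrho_A,\quad u:=f\varrho_A .
$$

Then $f\varrho=uq$, and $\mathrm{av}(f\varrho\,\psi)=\mathrm{av}(u\psi)$ whenever $\psi$ depends only on $\mathbf x_A$. For $J\ge1$ and $J':=\lfloor J/2\rfloor$, approximate $u$ by $\varrho_A^{[J']}\,\Pi_{J'}f\in\mathcal T_J$. By (7) and Lemma C.1(iii),

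$$
\|u-\Pi_Ju\|_0\lesssim J^{-s}\|f\|_{H^s}.\tag{10}
$$

*Step 1: integration in $x_i$.* We claim that

$$
|\mathrm{av}(u\psi)|\lesssim E\,\|\psi\|_{v_i}\qquad\text{for all }\psi\in\mathcal T_{N_i}(A).\tag{11}
$$

Fix a smooth $2\pi$-periodic function $\omega_0$ with mean one that vanishes on $[-\pi,\pi]\setminus[2,3]$. Set $\omega(\mathbf x):=\omega_0(x_i/R)$ and $\bar\psi:=\mathrm{av}_{A\setminus\{i\}}\psi$.

The polynomial $\tilde\psi:=\psi-\bar\psi\,\Pi\omega$ has no Fourier coefficients with $\xi_i=0$. Thus $\tilde\psi=\partial_i\varphi$ for the $\varphi\in\mathcal T_{N_i}(A)$ with coefficients $R\tilde\psi_\xi/(\mathrm i\xi_i)$, and

$$
\|\varphi\|_W\le2R\,\|\tilde\psi\|_{v_i}.
$$

If $\xi'$ is $\xi$ with its $i$-th entry set to zero, then $v_i(\xi)\le v_i(\xi')(1+|\xi_i|)^s$ by (2). The Fourier coefficients of $\omega_0$ decay rapidly, so $\|\bar\psi\,\Pi\omega\|_{v_i}\lesssim\|\bar\psi\|_{v_i}\le\|\psi\|_{v_i}$. The definition of $\mathrm{loc}_i$ now gives $|\mathrm{av}(u\tilde\psi)|\lesssim E\|\psi\|_{v_i}$.

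By Lemma C.1(ii), $\varrho\,\omega=\eta\,\omega$. Hence

$$
\|\varrho\,\Pi\omega\|_\infty\le\eta\|\omega\|_\infty+\|\varrho\|_\infty\|\omega-\Pi\omega\|_\infty\lesssim N^{-2s}.
$$

The remaining term thus satisfies $|\mathrm{av}(f\varrho\,\bar\psi\,\Pi\omega)|\lesssim N^{-2s}\|f\|_0\|\bar\psi\|_0$. Since $v_i\ge1$ on $\{\xi_i=0\}$, we have $\|\bar\psi\|_0\le\|\psi\|_{v_i}$. This proves (11).

*Step 2: claim (a).* Let $J:=N_i/2$ and $\varphi\in\mathcal T_J$. Define

$$
g_1:=\mathrm{av}_A\Pi(q\varphi),\qquad g_2:=\mathrm{av}_A\Pi(\varphi\,\partial_iq).
$$

Both belong to $\mathcal T_{N_i}(A)$. The identity $q\,\partial_i\varphi=\partial_i(q\varphi)-\varphi\,\partial_iq$ gives

$$
\mathrm{av}(f\varrho\,\partial_i\varphi)=\mathrm{av}(u\,\partial_ig_1)-\mathrm{av}(ug_2)+\mathrm{av}\big((u-\Pi u)\,q\,\partial_i\varphi\big).\tag{12}
$$

Recall that $\|q\|_{C^{s+1}}\lesssim1$. By (2) and Lemma C.2, applied with exponents $s+1$ and $s$,

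$$
\|g_1\|_W\lesssim\|\varphi\|_W,\qquad\|g_2\|_{v_i}\le\|g_2\|_v\lesssim\|\varphi\|_v\le\|\varphi\|_W .
$$

The first term in (12) is therefore $\lesssim E\|\varphi\|_W$ by the definition of $\mathrm{loc}_i$. So is the second, by (11).

In the third term we may replace $q$ by $q-q^{[J]}$, because $q^{[J]}\partial_i\varphi\in\mathcal T_{N_i}$. By (7) and (10), this term is

$$
\lesssim N^{-s}\|f\|_{H^s}\cdot N^{-s-1}\cdot N\|\varphi\|_0\le E\|\varphi\|_W .
$$

*Step 3: claims (b) and (c).* By (2), (10) and (11),

$$
\mathrm{av}(f^2\varrho)=\mathrm{av}(u\,\Pi f)+\mathrm{av}\big((u-\Pi u)(f-\Pi f)\big)\lesssim E\|f\|_{H^s}+N^{-2s}\|f\|_{H^s}^2 .
$$

This proves (b). Since $u$ is real, taking $\psi=\Pi_Ju$ in (11) gives $\|\Pi_Ju\|_0\lesssim J^\tau E$. Claim (c) follows from (10) and $\mathrm{av}(|f|\varrho)=\mathrm{av}(|u|)\le\|u\|_0$. ∎

**Proof of Lemma 3.4.** Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\bar b$ be the periodic extension from $Q$ of

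$$
\tilde b_j(\mathbf x)\prod_{l\in\mathrm{Pa}(j)}\chi_0(x_l/R).
$$

Then $\|\bar b\|_{C^s}\lesssim1$. By (8), $\|\tilde b_j-\bar b\|_{L^2(p)}\lesssim\eta^{1/4}$.

Set $\beta_j:=\Pi_{2N_j}\bar b$. By (7), $\|\bar b-\Pi_J\bar b\|_0\lesssim(1+J)^{-s}$ for every $J$. Each of the $O(\log N)$ dyadic frequency blocks of $\beta_j$ thus has $H^s$ norm $\lesssim1$, and so $\|\beta_j\|_{H^s}\lesssim1$. We also get $\mathrm{av}((\bar b-\beta_j)^2\varrho)\lesssim N^{-2s}$.

For $\varphi\in\mathcal T_{N_j}$, the product $\varrho^{[N_j]}\partial_j\varphi$ lies in $\mathcal T_{2N_j}$. Hence

$$
\big|\mathrm{av}\big((\bar b-\beta_j)\varrho\,\partial_j\varphi\big)\big|
=\big|\mathrm{av}\big((\bar b-\beta_j)(\varrho-\varrho^{[N_j]})\partial_j\varphi\big)\big|
\lesssim N^{-s}\cdot N^{-s-1}\cdot N\|\varphi\|_0 .
$$

Finally, replace $\mathrm{av}(\cdot\,\varrho)$ by $\int\cdot\,\mathrm dp$ using Lemma C.1(i), and replace $\bar b$ by $\tilde b_j$. The errors carry a positive power of $\eta$ times a fixed power of $N$, so they are absorbed. ∎

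**Proof of Theorem 3.5.** Choose

$$
N:=\lceil\delta^{-1/(s+2)}\rceil+2,\qquad\sigma:=s\wedge2,\qquad v(\xi):=\langle\xi\rangle^\sigma,\qquad\varepsilon:=N^{-s-\sigma}.
$$

Then $N^{-2s}\le\varepsilon$ and $\delta N^{2-\sigma}\lesssim\varepsilon$. Let $\beta_j$ and $\beta_j'$ be the approximations of $b_j$ and $b_j'$ from Lemma 3.4, both taken with respect to $p$. Put $f_j:=\beta_j-\beta_j'$, so that $\|f_j\|_{H^s}\lesssim1$.

Let $\varphi\in\mathcal T_{N_i}(\mathrm{Pa}(i))$, and write $\mathcal L'\varphi:=\mathbf b'^T\nabla\varphi+\frac12\langle\mathbf D',\nabla^2\varphi\rangle_F$. Equation (1) for the two triples gives

$$
\sum_{j\in\mathrm{Pa}(i)}\int(b_j-b_j')\,\partial_j\varphi\,\mathrm dp
=\int\mathcal L'\varphi\,(p'-p)\,\mathrm d\mathbf x-\tfrac12\int\langle\mathbf D-\mathbf D',\nabla^2\varphi\rangle_F\,\mathrm dp .
$$

Bound the first integral on the right by Cauchy–Schwarz on $Q$ and by (8) outside $Q$. Bound the second by Cauchy–Schwarz and (9). In absolute value, the right side is

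$$
\lesssim\delta\|\varphi\|_{H^2}+N^{-2s}\|\varphi\|_0\lesssim\varepsilon\|\varphi\|_W .
$$

For $j\in\mathrm{pa}(i)$ we have $N_i\le N_j/2$. Lemma 3.4 therefore yields

$$
\mathrm{loc}_i(f_i)\lesssim\varepsilon+\sum_{j\in\mathrm{pa}(i)}\mathrm{glob}_j(f_j).
$$

By Lemma 3.3(a) and induction over $i$, we obtain $\mathrm{loc}_i(f_i)\lesssim\varepsilon$ for all $i$. Parts (b) and (c) of that lemma, with $\tau=\sigma$ and $J=N$, give

$$
\|f_i\|_{L^2(p)}\lesssim N^{-(s+\sigma)/2},\qquad\|f_i\|_{L^1(p)}\lesssim N^{-s}.
$$

It remains to add the approximation errors, which are $\lesssim N^{-s}$, and to insert the value of $N$. ∎

## Appendix B. Proofs for the theoretical analysis

### B.1 Upper bounds

**Proof of Lemma 4.2.** Write $\nu[g]:=P_i[g]-\int g\,\mathrm dp$, and let $\beta,\varphi$ be as in the definition of $G_i$.

*Case $s\ge t$.* By Hoeffding's inequality and a union bound, with the required probability $|\nu[e_\xi]|\lesssim n^{-1/2}$ for all $\|\xi\|_\infty\le3N_i$. Since $s>(k+1)/2$, Cauchy–Schwarz gives $\sum_\xi|\beta_\xi|\lesssim1$. By Cauchy–Schwarz and (3) with $n\varepsilon^2=1$, also $\sum_\xi\langle\xi\rangle|\varphi_\xi|\lesssim1$. Hence $|\nu[\beta\,\partial_i\varphi]|\lesssim n^{-1/2}=\varepsilon$.

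*Case $s<t$.* We use the matrix Bernstein inequality (Tropp, 2012, Thm. 1.4). For independent centered Hermitian $K\times K$ matrices $X_l$ with $\|X_l\|\le L$ and $\|\sum_l\mathrm EX_l^2\|\le\varsigma^2$, it states that

$$
\mathrm P\Big(\Big\|\sum_lX_l\Big\|\ge y\Big)\le2K\exp\Big(-\frac{y^2/2}{\varsigma^2+Ly/3}\Big).
$$

Let $J\le8N_i$ be a power of two. Let $\mathbf e(\mathbf x)$ be the vector of the exponentials spanning $\mathcal T_J(\mathrm{Pa}(i))$. Its length $K$ satisfies $K\le(3J)^{k+1}\lesssim n$. We have $\|\mathbf e\|^2=K$, and $\|\mathrm E\,\mathbf e\mathbf e^*\|\lesssim1$ by (9).

Apply the inequality to the centered matrices $\mathbf e\mathbf e^*$ in fold $i$, with $L=K$ and $\varsigma^2\lesssim nK$. After a union bound over $J$, with the required probability,

$$
|\nu[fg]|\lesssim J^{(k+1)/2}n^{-1/2}\|f\|_0\|g\|_0\qquad\text{for all such }J\text{ and all }f,g\in\mathcal T_J(\mathrm{Pa}(i)).
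$$

Split $\beta$ and $\varphi$ into blocks $\beta^{(j)}$ and $\varphi^{(j)}$ with frequencies $2^j\le\langle\xi\rangle<2^{j+1}$. In this regime $\|\varphi\|_{H^s}\le\|\varphi\|_W\le1$. Taking $J=2^{(j\vee l)+1}$ gives

$$
|\nu[\beta^{(j)}\partial_i\varphi^{(l)}]|\lesssim n^{-1/2}J^{(k+3)/2}\,2^{-s(j+l)}\lesssim n^{-1/2}J^{t-s}\lesssim n^{-1/2}N^{t-s}\lesssim\varepsilon .
$$

Summing over the $O(\log^2N)$ pairs $(j,l)$ completes the proof. ∎

**Proof of Theorem 4.3.** Let $\beta_j$ approximate $b_j$ as in Lemma 3.4, and define

$$
f_j:=\hat b_j-\beta_j,\qquad Y_j:=\|f_j\|_{H^s}+\varepsilon^{-1}\mathrm{loc}_j(f_j).
$$

Since $N^{-2s}\le\varepsilon$, the quantity $E$ that Lemma 3.3 associates with $f_j$ is at most $\varepsilon Y_j$. We prove by induction that $\mathrm EY_i^2\lesssim1$.

Fix $i$. Let $\mathrm E'$ denote expectation conditional on folds $1,\dots,i-1$, and put $S:=1+\sum_{j\in\mathrm{pa}(i)}Y_j$. The variable $S$ is determined by those folds.

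Let $\|\cdot\|_*$ be the norm dual to $\|\cdot\|_W$ on $\mathcal T_{N_i}(\mathrm{Pa}(i))$. The first term of (4) equals $\|Z_i(\beta,\cdot)\|_*^2$. Put $V:=\|Z_i(\beta_i,\cdot)\|_*$.

*Step 1: the residual at $\beta_i$.* Subtracting (1) gives

$$
\mathrm E'Z_i(\beta_i,\varphi)=\sum_{j\in\mathrm{Pa}(i)}\int(\beta_j-b_j)\,\partial_j\varphi\,\mathrm dp+\sum_{j\in\mathrm{pa}(i)}\int f_j\,\partial_j\varphi\,\mathrm dp .
$$

By Lemmas 3.4 and 3.3(a), this functional has dual norm $\lesssim\varepsilon S$.

By (9), $\|\beta_i\|_{L^2(p)}\lesssim1$ and $\|\hat b_j\|_{L^2(p)}\lesssim S$ for $j\in\mathrm{pa}(i)$. The conditional variance of $Z_i(\beta_i,e_\xi)$ is therefore $\lesssim\langle\xi\rangle^4S^2/n$. Summing with (3), we obtain

$$
\mathrm E'V^2\lesssim\varepsilon^2S^2.\tag{13}
$$

We also need two crude bounds. Estimate all trigonometric polynomials by their supremum norms, and use $\int\|\mathbf D\|_F^4\,\mathrm dp\lesssim1$ and $\varepsilon^{-1}\le N^{2s}$. For some $C_0=C_0(d,s)$, this gives

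$$
\mathrm E'(1+V/\varepsilon)^4\lesssim N^{C_0}S^4,\qquad1+G_i/\varepsilon\lesssim N^{C_0}.\tag{14}
$$

*Step 2: the basic inequality.* Comparing (4) at $\hat b_i$ and at $\beta_i$ gives

$$
\|Z_i(\hat b_i,\cdot)\|_*+\varepsilon\|\hat b_i\|_{H^s}\lesssim V+\varepsilon .
$$

In particular, $\|f_i\|_{H^s}\lesssim1+V/\varepsilon$. Since $P_i[f_i\,\partial_i\varphi]=Z_i(\hat b_i,\varphi)-Z_i(\beta_i,\varphi)$, we also have

$$
\mathrm{loc}_i(f_i)\lesssim V+\varepsilon+G_i\|f_i\|_{H^s}.
$$

Consequently, $Y_i\lesssim(1+G_i/\varepsilon)(1+V/\varepsilon)$.

Apply Lemma 4.2 with $a=5C_0$. Its event depends only on fold $i$. On this event use (13), and on its complement use Cauchy–Schwarz and (14). The result is

$$
\mathrm E'Y_i^2\lesssim S^2+N^{2C_0}N^{-a/2}N^{C_0/2}S^2\lesssim S^2 .
$$

This completes the induction, as $S=1$ at root nodes.

*Step 3: the losses.* Lemma 3.3(b) gives $\|f_i\|_{L^2(p)}\lesssim\varepsilon^{1/2}Y_i$, and

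$$
\varepsilon^{1/2}=n^{-\left(\frac s{2s+k+4}\wedge\frac14\right)}.
$$

If $s<t$, then $\varepsilon\lesssim N^{-2s}$. Lemma 3.3(c) with $\tau=s$ and $J=N$ gives $\|f_i\|_{L^1(p)}\lesssim N^{-s}Y_i$, which is the claimed order.

If $s\ge t$, we claim that $v_i(\xi)\le\langle\xi\rangle^{2+k_i/2}$ on $\mathbb Z^{\mathrm{Pa}(i)}$. For $k_i=k$, this follows from $v_i\le h$. For $k_i<k$, we have $m_{k+1}(\xi)=1$, so

$$
v_i(\xi)=\frac{\langle\xi\rangle^2}{1+|\xi_i|}\prod_{l\in\mathrm{Pa}(i)}(1+|\xi_l|)^{1/2}\le\langle\xi\rangle^{2+k_i/2}.
$$

Apply Lemma 3.3(c) with $\tau=2+k_i/2$ and $J=\lceil n^{1/(2s+k_i+4)}\rceil\le N$. It gives $\|f_i\|_{L^1(p)}\lesssim n^{-s/(2s+k_i+4)}Y_i$.

In every case, the approximation error $\|b_i-\beta_i\|_{L^2(p)}\lesssim N^{-s}$ is of no larger order. Taking expectations finishes the proof. ∎

### B.2 Lower bounds

**Proof of Theorem 4.4.** Constants $c,C$ in this proof contain no logarithms.

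*Step 1: a family of exact solutions.* As in Schwank and Drton (2026a, Sect. 5.4), we prescribe the density and integrate in $x_i$ to obtain the drift. Put $S:=\mathrm{pa}(i)$ and

$$
f(x):=\frac1{\pi\cosh x},\qquad F(\mathbf x):=\prod_{l\ne i}f(x_l),\qquad La:=\Delta a-\sum_{l\in S}\tanh(x_l)\,\partial_la .
$$

For functions $a$ of $\mathbf x_S$, we have $F\,La=\nabla\cdot(F\nabla a)$.

Let $g$ be a mixture of translates of $f$, and let $p_0:=F\,g(x_i)$. For $a\in C_0^\infty(\mathbb R^S)$ and $H\in C_0^\infty(\mathbb R)$, define

$$
U:=\frac{a(\mathbf x_S)H'(x_i)}{g(x_i)},\qquad V:=\frac{La(\mathbf x_S)\,H(x_i)}{g(x_i)},
$$

$$
p_a:=p_0(1+U),\qquad b_i^a:=\partial_i\log p_a+\frac V{1+U},\qquad b_l^a:=-\tanh x_l\quad(l\ne i).
$$

We require

$$
\|U\|_{C^{s+1}}\le\tfrac12,\qquad\|V\|_{C^s}\le1,\qquad\int e^{|x|^\theta}g(x)\,\mathrm dx\le C.\tag{15}
$$

Since $\int H'=0$, the function $p_a$ is a positive probability density. The drift $\mathbf b^a$ is $\mathcal D$-structured, and only its $i$-th component varies.

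The field $\nabla p_a-\mathbf b^ap_a$ has $l$-th component $FH'\partial_la$ for $l\ne i$, and $i$-th component $-FH\,La$. Its divergence vanishes, so (1) holds with $\mathbf D=2\mathbf I$.

The bounds $|f^{(j)}|\le C_jf$ pass to mixtures. Thus $g'/g$ has bounded derivatives of every order, and $|(1/g)^{(j)}|\le C_j'/g$. Under (15), both $\mathbf b^a$ and $\nabla\log p_a$ are therefore bounded in $C^s(\mathbb R^d)$. Since $p_a\le2p_0$, condition (A3) holds as well. The triple belongs to $\mathcal M_0$ once $M$ is large.

We use the standard two-point bound (Tsybakov, 2009, Ch. 2). If $\chi^2(p,p')\le1/(2n)$, Pinsker's inequality bounds the total variation distance of the $n$-fold products by $1/2$. If the two parameters are at distance $\rho$ in a pseudometric, every estimator then has average risk at least $\rho/4$ in that pseudometric.

Fix a nonzero $\kappa\in C_0^\infty((0,1)^S)$ and a small constant $c_0>0$.

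*Step 2: oscillation in the parents.* Take $g=f$, and fix $H$ with $H=1$ on $[-1,1]$. For an integer $J$, indices $\nu\in\{0,\dots,J-1\}^S$ and bits $z_\nu\in\{0,1\}$, let

$$
a_z:=c_0J^{-s-2}\sum_\nu z_\nu\,\kappa(J\mathbf x_S-\nu).
$$

The summands have disjoint supports, so $\|a_z\|_{C^{s+2}}\le Cc_0$. Hence (15) holds for small $c_0$. Consider the disjoint cells

$$
\Gamma_\nu:=\{\mathbf x:J\mathbf x_S-\nu\in(0,1)^S,\ |x_l|<1\text{ for }l\notin S\}.
$$

On $\Gamma_\nu$ we have $p_{a_z}=p_0\ge c$ and $b_i^{a_z}=-\tanh x_i+La_z/f(x_i)$. There the drift depends on $z$ only through $z_\nu$.

A nonzero compactly supported function is not harmonic, so $\|\Delta\kappa\|_{L^1}>0$. For large $J$, flipping $z_\nu$ thus changes the drift in $L^1(\Gamma_\nu,p_0)$ by at least

$$
c\,c_0J^{-s-k_i}\big(\|\Delta\kappa\|_{L^1}-C/J\big)\ge c'J^{-s-k_i}.
$$

The $\chi^2$ divergence between the two densities is at most $Cc_0^2J^{-2s-4-k_i}$. For $J=\lceil n^{1/(2s+k_i+4)}\rceil$ and small $c_0$, this is at most $1/(2n)$.

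As in Assouad's lemma, average the risk over $z$ and apply the two-point bound on each of the $J^{k_i}$ cells. The total is at least $cJ^{-s}$, which proves (5).

Now compare $z\equiv1$ with $z\equiv0$. The densities differ by at most $CJ^{-s-2}$ in $L^2(\mathbb R^d)$. The drifts differ by at least $cJ^{-s}$ in $L^1(p_0)$, and hence in $L^2(p_0)$. Letting $J\to\infty$ shows that neither exponent in Theorem 3.5 can exceed $s/(s+2)$.

*Step 3: two wells.* For large $\ell$, define

$$
\mu:=e^{-\ell^\theta},\qquad x_*:=\frac{\ell+\ell^\theta}2,\qquad\gamma:=e^{-x_*},\qquad g:=(1-\mu)f+\mu f(\cdot-\ell).
$$

Since $|x+\ell|^\theta\le|x|^\theta+\ell^\theta$, the moment bound in (15) holds uniformly in $\ell$. On $[-1,\ell+1]$, the density $g$ lies between constant multiples of

$$
e^{-x}+\mu e^{x-\ell}=2\gamma\cosh(x-x_*).
$$

Let $H_0$ be a fixed smooth function that vanishes on $(-\infty,-1]$ and equals one on $[1,\infty)$. Take

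$$
H(x):=H_0(x)-H_0(x-\ell),\qquad a:=c_0\gamma\kappa .
$$

We have $g\ge c\gamma$ on the support of $H$. Each derivative of $U$ and $V$ is therefore bounded by a multiple of $c_0$, uniformly in $\ell$. Thus (15) holds for small $c_0$.

The support of $H'$ lies in $[-1,1]\cup[\ell-1,\ell+1]$, where $g\ge c\mu$. Since $p_a-p_0=FaH'$, it follows that

$$
\|p_a-p_0\|_{L^2(\mathbb R^d)}\le C\gamma,\qquad\chi^2(p_a,p_0)\le Cc_0^2\gamma^2/\mu=Cc_0^2e^{-\ell}.\tag{16}
$$

Consider the slab $\Gamma:=\{|x_i-x_*|<1\}$. Because $\theta<1$, we have $H=1$ on $\Gamma$ for large $\ell$. There $p_a=p_0$ and $b_i^a-b_i^0=La/g$. Moreover, $L\kappa\not\equiv0$, since $\int\kappa\,L\kappa\,F\,\mathrm d\mathbf x_{-i}=-\int\|\nabla\kappa\|^2F\,\mathrm d\mathbf x_{-i}<0$. Consequently,

$$
\|b_i^a-b_i^0\|_{L^2(\Gamma,p_0)}^2=c_0^2\gamma^2\int(L\kappa)^2F\,\mathrm d\mathbf x_{-i}\int_{x_*-1}^{x_*+1}\frac{\mathrm dx}{g(x)}\ge c\gamma.\tag{17}
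$$

Choose $\ell=\log n$ and $c_0$ small. By (16) and (17), the two-point bound gives risk at least

$$
c\gamma^{1/2}=c\,n^{-1/4}\exp\!\big(-\tfrac14(\log n)^\theta\big),
$$

which proves (6). Letting $\ell\to\infty$ in (16) and (17) also shows that the $L^2(p)$ exponent in Theorem 3.5 cannot exceed $1/2$. ∎

## Appendix C. Technical lemmas

**Lemma C.1.** *If $p$ satisfies (A2) and (A3), there is a positive periodic function $\varrho$ with the following properties.*

*(i) $|\int f\,\mathrm dp-\mathrm{av}(f\varrho)|\lesssim\eta\|f\|_\infty$ for all bounded periodic $f$.*

*(ii) $\varrho(\mathbf x)=\eta$ whenever some coordinate of $\mathbf x$ lies in $[2R,3R]$.*

*(iii) For every $A\subset[d]$, the functions $\varrho_A:=\mathrm{av}_A\varrho$ and $\varrho/\varrho_A$ have $C^{s+1}$ norm $\lesssim1$. In particular, this holds for $\varrho=\varrho_{[d]}$.*

*Proof.* Let $\chi(\mathbf x):=\prod_l\chi_0(x_l/R)$, with $\chi_0$ as in the proof of Lemma 3.4. Define $\varrho$ as the periodic extension of $|Q|\chi p+\eta$ from $Q$. Property (ii) is immediate, and (i) follows from (8).

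By (A2), there is $r\in(0,1/2]$ with $r^{-1}\lesssim1$ such that, for all $\mathbf x\in Q$,

$$
e^{-1}p(\mathbf x)\le p\le e\,p(\mathbf x)\ \text{ on }B(\mathbf x,r),\qquad\|p\|_{C^{s+1}(B(\mathbf x,r))}\lesssim p(\mathbf x).
$$

With (A3), this gives $p(\mathbf x)\lesssim\int_{B(\mathbf x,r)}p\lesssim e^{-\|\mathbf x\|^\theta}$ on $Q$. Thus $p\lesssim1$ on $Q$, and $p\lesssim\eta$ on the part of $Q$ where $\chi\ne1$. It follows that $p+\eta\lesssim\varrho\lesssim p+\eta$ on $Q$. On balls of radius $r$ that meet $\partial Q$, the function $\varrho$ is constant. Hence, for every $\mathbf x\in\mathbb R^d$,

$$
\varrho(\mathbf x)\lesssim\inf_{B(\mathbf x,r)}\varrho,\qquad\|\varrho\|_{C^{s+1}(B(\mathbf x,r))}\lesssim\varrho(\mathbf x)\lesssim1.\tag{18}
$$

Averaging over translations in the variables outside $A$ shows that $\varrho_A$ also satisfies (18). Restricting this average to translations of length less than $r$ shows that $\varrho\lesssim\varrho_A$. The product and chain rules now give

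$$
\|\varrho/\varrho_A\|_{C^{s+1}(B(\mathbf x,r))}\lesssim\varrho(\mathbf x)/\varrho_A(\mathbf x)\lesssim1 .
$$

Passing from balls of radius $r$ to global Hölder norms costs a factor $C/r\lesssim1$. ∎

**Lemma C.2.** *Let $a\in\{s,s+1\}$, and let $m\ge1$ be a weight with $m(0)=1$ and $m(\xi+\zeta)\le m(\xi)\langle\zeta\rangle^a$. For periodic $g\in C^a$, $J\le N_1$ and $f\in\mathcal T_J$,*

$$
\|\Pi_J(gf)\|_m\lesssim\|g\|_{C^a}\|f\|_m .
$$

*Proof.* Let $\Lambda_j$ be the Fourier projection onto the frequencies with $\|\xi\|_\infty\le J$ and $2^j\le m(\xi)<2^{j+1}$. Since $1\le m(\xi)\le\langle\xi\rangle^a$, only $O(\log N)$ of these projections are nonzero. It therefore suffices to prove

$$
2^l\|\Lambda_l(g\,\Lambda_jf)\|_0\lesssim\|g\|_{C^a}\,2^j\|\Lambda_jf\|_0\qquad\text{for all }j,l.
$$

For $l\le j$, this follows from $\|g\|_\infty\le\|g\|_{C^a}$.

For $l>j$, put $T:=2^{(l-j-1)/a}\ge1$. If $\xi$ is a frequency of $\Lambda_j$ and $\xi'$ is a frequency of $\Lambda_l$, then

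$$
\langle\xi'-\xi\rangle^a\ge m(\xi')/m(\xi)>T^a .
$$

All frequencies $\zeta$ of $g^{[\lfloor T\rfloor-1]}$ satisfy $\langle\zeta\rangle\le T$. We may thus subtract this polynomial from $g$ without changing $\Lambda_l(g\,\Lambda_jf)$. By (7), the difference has supremum norm $\lesssim T^{-a}\|g\|_{C^a}=2^{j+1-l}\|g\|_{C^a}$, which proves the required bound. ∎
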